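# How Deep an Aggregation Tree Can Grow when Locating where Two Distributions Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The testing on the aggregation tree method (TEAM) of Pura, Chan and Xie locates the region where a treated density exceeds a control density. They proved that its false discovery proportion (FDP) is consistent when the number of layers is bounded, the bin counts are independent, and at most about $m^{0.17}$ of the $m$ bins carry signal. We prove FDP control for trees whose depth grows with the sample size $N$. The result holds in the actual two-sample experiment, for bins of any size, and under much weaker sparsity. With an exact null calibration and mildly depleted nulls, the FDP converges to the nominal level. When the log density ratio is $\beta$-Hölder and positive only on a region of pooled mass $\varepsilon$, we determine the largest valid depth up to an additive constant. A bounded number of further layers can drive the FDP arbitrarily close to one. At the critical depth, exactly calibrated TEAM locates differences of order $\{\log(1/\varepsilon)/N\}^{\beta/(2\beta+1)}$. No procedure whose FDP stays away from one can improve this rate.

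*Keywords:* Multiple testing, aggregation tree, false discovery proportion, two-sample problem, minimax rate

## 1. Introduction

Given a treated and a control sample, one often wants to know where the treated density is the larger one. In flow cytometry, this region contains the cells that respond to a stimulus. It is small, and the difference on it may be narrow and strong or wide and weak. A method must therefore work at many resolutions while keeping its errors under control at the finest one.

Several approaches are available. Rohde (2009) constructed a sharply adaptive multiscale test that simultaneously identifies regions containing a deviation. Soriano and Ma (2017) scanned a partition tree from the top down, and Landa et al. (2020) scanned random-walk distributions on a graph. Cao and Wu (2021) located clustered signals in a sequence with a sliding window.

Pura et al. (2019) proposed TEAM, which tests small bins first and then repeatedly merges and retests those not yet rejected. Their main result, Theorem 3, states that the FDP among the bins converges to the nominal level $\alpha$. The journal version (Pura et al., 2023) treats multivariate samples. Li et al. (2023) and Li and Xie (2024) extended the idea to trees built from distances. For binary trees with $L$ layers, the latter paper allows $O(m^{r})$ alternatives with $r<1/(2^{L-1}+1)$. Li et al. (2019) gave a bottom-up procedure with finite-sample guarantees, but for an error rate defined on nodes. To our knowledge, leaf-level control for TEAM has been established only at bounded depth.

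Bounded depth is costly. With the bin sizes allowed by Pura et al. (2019), it leaves differences of size $N^{-1/4}$ unseen, although Lipschitz differences of size about $N^{-1/3}$ can be located. Closing this gap takes a number of layers of order $\log N$. Three difficulties then arise. The truncations from earlier layers accumulate, the data-dependent cutoffs make the surviving counts dependent, and bins are merged across the gaps left by earlier rejections.

In this paper we resolve these difficulties. Theorem 1 extends the consistency theorem to growing depth and weakens its other conditions. Theorem 2 locates the depth at which control is lost, and Theorem 3 shows that TEAM is minimax rate optimal at that depth. The appearance of $\log(1/\varepsilon)$ in place of $\log N$ is familiar from sparse sequence models (Abramovich et al., 2006; Abraham et al., 2021), and our lower bound uses a Bayesian argument of the kind standard there.

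Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, Section 5 discusses their limits, and Appendix A contains the proofs.

## 2. Model

Let $f_1$ and $f_0$ be densities that are positive on a common support $\Omega\subseteq\mathbb R$. We observe $N_1$ treated cells from $f_1$ and $N_0$ control cells from $f_0$, all independent. Put $N=N_0+N_1$, $\theta_0=N_1/N$ and $\sigma^2=\theta_0(1-\theta_0)$. Throughout, $\alpha\in(0,1)$ is fixed and $\theta_0$ stays in a compact subinterval of $(0,1)$.

Let $F$ be the distribution function of the pooled density $f=\theta_0f_1+(1-\theta_0)f_0$, and write $F(I)$ for the mass of a set $I$. Define
$$\lambda(y)=\log\frac{f_1(y)}{f_0(y)},\qquad \theta(y)=\frac{\theta_0f_1(y)}{f(y)},\qquad \Omega^+=\{y:\lambda(y)>0\}.$$
Then $\operatorname{logit}\theta(y)=\operatorname{logit}\theta_0+\lambda(y)$.

Order the pooled cells as $y_1<\dots<y_N$. Let $Z_i$ indicate that cell $i$ is treated, and put $\lambda_i=\lambda(y_i)$. With $N=mn$, cut the cells into $m$ consecutive *leaves* of $n\ge1$ cells each. A leaf is *null* if $\lambda_i\le0$ for all its cells, and *alternative* otherwise. Let $m_1$ be the number of alternative leaves. The distance between two leaves is the absolute difference of their indices.

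We call this the *two-sample model*. Its leaf counts are dependent, since they sum to $N_1$. We also treat the *independent model*, in which the $\lambda_i$ are given real numbers and the $Z_i$ are independent with log odds $\operatorname{logit}\theta_0+\lambda_i$. Taking $\lambda_i$ constant on each leaf gives the model of Pura et al. (2019), with independent $\mathrm{Bin}(n,\theta_j)$ counts and null hypotheses $\theta_j\le\theta_0$.

## 3. TEAM on a Deep Aggregation Tree

A node on layer $\ell$ is a set of $w_\ell=2^{\ell-1}$ leaves and holds $b_\ell=nw_\ell$ cells. The nodes on layer 1 are the leaves. The unrejected nodes on layer $\ell$ are paired from left to right to form layer $\ell+1$, and an odd last node is dropped without being rejected. Let $m_\ell$ be the number of nodes on layer $\ell$. The algorithm stops after layer $L$, or earlier if no node is left.

For a node $S$, let $X_S$ be its number of treated cells. Let $\tilde X_S=X_S+U_S$, where the $U_S$ are independent and uniform on $(0,1)$. Given a null tail function $G_\ell$, put
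$$c_\ell(r)=\min\{c:G_\ell(c)\le\alpha(r\vee1)/m_\ell\},\qquad 0\le r\le m_\ell .$$
Let $r_\ell$ be the largest $r$ such that at least $r$ nodes have $\tilde X_S>c_\ell(r)$, and write
$$c_\ell=c_\ell(r_\ell),\qquad t_\ell=\alpha(r_\ell\vee1)/m_\ell .$$
Exactly $r_\ell$ nodes exceed $c_\ell$, and all their leaves are rejected. This is the rule of Benjamini and Hochberg (1995) on each layer. We consider two choices of $G_\ell$.

**Original calibration.** The cutoffs are integers, so a node is rejected when $X_S\ge c_\ell$ and the $U_S$ play no role. On layer 1, $G_1(c)=P\{\mathrm{Bin}(n,\theta_0)\ge c\}$. On higher layers,
$$G_\ell(c)=P(X'+X''\ge c\mid X'<c_{\ell-1},\,X''<c_{\ell-1}),$$
with $X',X''$ independent $\mathrm{Bin}(b_{\ell-1},\theta_0)$. This is rule (3) of Pura et al. (2019), without their restriction on the range of the cutoff.

**Exact calibration.** Here all earlier truncations are retained. Let $q_\ell(x)=P(x+U\le c_\ell)$ for a uniform $U$. For a law $p$ on layer $\ell$, let $p^-$ be the law proportional to $pq_\ell$. Define
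$$\nu_1=\mathrm{Bin}(n,\theta_0),\qquad \nu_{\ell+1}=\nu_\ell^-*\nu_\ell^-,\qquad G_\ell(c)=P_{X\sim\nu_\ell}(X+U>c).$$
The cutoffs are real numbers, and $G_\ell(c_\ell)=t_\ell$. The idea of conditioning on earlier non-rejection comes from Pura et al. (2019) and Li et al. (2019).

Write $w=w_L$ and $b=b_L$. Let $R=R^{(1:L)}=\sum_{\ell\le L}w_\ell r_\ell$ be the number of rejected leaves, and let $V$ be the number of null leaves among them. Set $\mathrm{FDP}=V/(R\vee1)$.

## 4. Theoretical Properties

### 4.1. Conditions

The depth, the bin size and the densities may depend on $N$. Our guarantees apply once $R$ reaches a deterministic level $s=s_N$. Put $\tau=s/m$ and $\Lambda=\log(1/\tau)$, and fix $\gamma\in(0,1]$.

Let $\mathcal N$ be the set of leaves within distance $6w$ of an alternative leaf. A leaf is *high* if one of its cells has $\lambda_i>\gamma(\Lambda/b)^{1/2}$. An *edge* is a null leaf adjacent to an alternative leaf. An edge is *rough* if a high leaf lies within distance $6w$ of it.

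- **A1.** $\tau\to0$ and $s/(wL^2)\to\infty$. In the two-sample model, also $s/(w\log N)\to\infty$.
- **A2.** $|\mathcal N|=O(m\tau^\gamma)$.
- **A3.** The number of rough edges is $o(s/w)$.
- **A4.** For some $\zeta_N\to0$, only $o(m)$ leaves lie within distance $w$ of a leaf having a cell with $\lambda_i<-\zeta_N(b\Lambda)^{-1/2}$.

In the two-sample model, A2–A4 are required to hold on events of probability tending to one.

Condition A1 asks that $s$ be somewhat larger than one top node. It replaces the bound on $L$. No signal is required on any particular layer, and the event $R\ge s$ can be checked from the output.

Condition A2 is sparsity. For bounded $L$, it allows $m_1=O(m^r)$ for every $r<1$. With $s=m_1^2/m$, it allows $m_1/m$ to tend to zero arbitrarily slowly.

Condition A3 restricts $\lambda$ only near its sign changes, and it permits jumps at some of them. Condition A4 says that most nulls are close to the boundary of the null hypothesis. It is used only to show that TEAM is not conservative.

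**Proposition 1.** *Assume the binomial model and Conditions C1–C4 of Pura et al. (2019), with the identity $\sum_j\theta_j=m\theta_0$ from the proof of their Proposition 2. Then A1–A4 hold with $s=(\log m)^{1/2}$ and $\gamma=1/2$. Moreover, $n/\Lambda\to\infty$, $L/\Lambda\to0$ and $P(R\ge s)\to1$.*

### 4.2. Asymptotic Properties

**Theorem 1.** *Assume A1–A3 in either model, and let $\eta>0$.*

*(a) Under either calibration, $P(R\ge s,\ \mathrm{FDP}>\alpha+\eta)\to0$.*

*(b) Assume also A4. Under the exact calibration,*
$$P(R\ge s,\ |\mathrm{FDP}-\alpha|>\eta)\to0 .$$
*The same holds under the original calibration if $n/\Lambda\to\infty$ and $L/\Lambda\to0$.*

*(c) If no leaf is high, then $P(R\ge s)\to0$ under either calibration.*

By Proposition 1, part (b) contains the conclusion of Theorem 3 of Pura et al. (2019) under their conditions. Part (c) quantifies the cost of bounded depth. Their conditions force $b=o(N^{1/2})$, so sparse signals with $\lambda\le N^{-1/4}$ yield fewer than $s$ discoveries.

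### 4.3. Critical Depth and Optimality

This subsection concerns the two-sample model. Fix $\beta\in(0,1]$ and $H>0$. For a sparsity level $\varepsilon=\varepsilon_N$, define
$$h=\left\{\frac{\log(1/\varepsilon)}{N}\right\}^{1/(2\beta+1)},\qquad \delta=h^\beta,\qquad L^*=\log_2(Nh/n),\qquad s=\frac{\varepsilon m}{\log N}.$$
We assume
$$\log(1/\varepsilon)/\log\log N\to\infty,\qquad \varepsilon\ge h\log^5N,\qquad n=o(Nh).$$
Let $\mathcal P$ be the class of pairs $(f_0,f_1)$ such that

- $|\lambda(y)-\lambda(y')|\le H|F(y)-F(y')|^\beta$ for all $y,y'\in\Omega$;
- $\Omega^+$ is covered by at most $\varepsilon/h$ intervals, each of pooled mass at most $h$.

**Theorem 2.** *(a) There is a constant $C_1$ such that, if $L\le L^*-C_1$, then A1–A3 hold uniformly over $\mathcal P$. In particular, under either calibration and for every $\eta>0$,*
$$\sup_{\mathcal P}P(R\ge s,\ \mathrm{FDP}>\alpha+\eta)\to0 .$$

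*(b) For every $\eta\in(0,1)$, there are a constant $C_2$ and a sequence of pairs in $\mathcal P$ such that, under the exact calibration,*
$$P(R\ge s\text{ and }\mathrm{FDP}\ge1-\eta\text{ for every }L\ge L^*+C_2)\to1 .$$

To measure power, let $M(x)$ be the number of unrejected leaves that contain a cell with $\lambda_i\ge x$.

**Theorem 3.** *Let $\eta\in(0,1)$.*

*(a) For every constant $C$, there is a constant $A$ such that exactly calibrated TEAM with $L\ge L^*-C$ satisfies*
$$\sup_{\mathcal P}P\{M(A\delta)>\eta\varepsilon m\}\to0 .$$

*(b) There is a constant $a>0$ such that every procedure that selects a set of leaves satisfies*
$$\sup_{\mathcal P}P\{\mathrm{FDP}\ge1-\eta\ \text{ or }\ M(a\delta)\ge\varepsilon m/7\}\to1 .$$

Thus at depth $\lfloor L^*-C_1\rfloor$, exactly calibrated TEAM is both valid and rate optimal. This depth depends on the class. When $\lambda$ has few sign changes, the depth can instead be chosen from the data, with no smoothness assumption.

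**Corollary 1.** *Suppose $\Omega^+$ is a union of $O(\log^2N)$ intervals. Run exactly calibrated TEAM with $n=1$ through the whole tree. Report the rejections up to the largest layer $\hat L$ with $R^{(1:\hat L)}\ge2^{\hat L-1}\log^3N$, and report nothing if there is no such layer.*

*(a) For every $\eta>0$, $P(\mathrm{FDP}>\alpha+\eta)\to0$.*

*(b) Suppose also that $F(\Omega^+)\le N^{-c}$ for a constant $c\in(0,1)$. Let $I$ be an interval on which $\lambda\ge d$, where $0<d\le1$ and $NF(I)d^2/\log^4N\to\infty$. Then the reported fraction of the cells in $I$ tends to one in probability.*

## 5. Discussion

Over a Hölder class, the depth that TEAM needs for optimal power and the depth at which it loses control differ by a bounded number of layers. We have not found the best values of $C_1$ and $C_2$. The power statements and the failure example are proved only for the exact calibration. Theorem 1 says nothing about the FDP of a list shorter than $s$, but withholding such lists gives unconditional control.

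The proof of Theorem 1 uses the ordering of the cells only through the fact that it is computed from the pooled sample without the labels. The theorem therefore also applies to multivariate data under any such ordering.

## Appendix A. Proofs of the Main Results

We write "w.h.p." for "with probability tending to one". On such events, all $o(\cdot)$ and $O(\cdot)$ bounds hold with deterministic rates and constants.

Fix positive cutoffs $c_1,\dots,c_L$. For each set $S$ of $w_\ell$ leaves, define a law $p_S$ as follows. For a leaf, $p_S$ is the law of $X_S$ in the independent model. Otherwise $p_S=p_{S'}^-*p_{S''}^-$, where $S'$ and $S''$ are the left and right halves of $S$. All laws on one layer have the same support.

If $\lambda_i=u$ throughout $S$, then $p_S$ is the tilt $\nu_\ell^u(x)\propto\nu_\ell(x)e^{ux}$, because tilting commutes with truncation and convolution. Let $a(S)$ and $a_\ell(u)$ be the probabilities of $X+U>c_\ell$ under $p_S$ and $\nu_\ell^u$. Let $\mu_\ell$ be the mean of $\nu_\ell$. For a run of TEAM, all these quantities are evaluated at its realized cutoffs.

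A law $p$ on $\{0,\dots,b'\}$ is $\mathrm{ULC}(b')$ if $p(x)/\binom{b'}x$ is log-concave without internal zeros. Write $p\preceq p'$ for the likelihood ratio order, which implies the stochastic order. We use two published facts.

- The convolution of a $\mathrm{ULC}(b')$ law and a $\mathrm{ULC}(b'')$ law is $\mathrm{ULC}(b'+b'')$ (Liggett, 1997).
- Convolution with a log-concave law preserves $\preceq$ (Shaked and Shanthikumar, 2007, Section 1.C).

**Lemma 1.** *(a) Every $p_S$ on layer $\ell$ is $\mathrm{ULC}(b_\ell)$. Every $\mathrm{ULC}(b_\ell)$ variable has variance at most $b_\ell/4$ and satisfies $Ee^{u(X-EX)}\le e^{u^2b_\ell/8}$ for all real $u$.*

*(b) The law $p_S$ increases in the order $\preceq$ with each $\lambda_i$.*

*(c) Under the original calibration, $\nu_\ell[c,\infty)\le G_\ell(c)\le B_\ell(c):=P\{\mathrm{Bin}(b_\ell,\theta_0)\ge c\}$. Hence $a_\ell(0)\le t_\ell$ under either calibration.*

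*Proof.* (a) Bernoulli laws are $\mathrm{ULC}(1)$ and $q_\ell$ is log-concave, so the first claim follows by induction.

For the variance we use a sign-change argument as in Whitt (1985). Let $p$ be $\mathrm{ULC}(b_\ell)$ and nondegenerate, and let $p'$ be the binomial law with $b_\ell$ trials and the same mean. As $p/p'$ is log-concave, $\{p\ge p'\}$ is an interval $[x_1,x_2]$. Therefore $\sum_x(p-p')(x)(x-x_1)(x-x_2)\le0$, which gives $\operatorname{Var}_p\le\operatorname{Var}_{p'}\le b_\ell/4$. Every tilt of $p$ is again $\mathrm{ULC}(b_\ell)$, so the cumulant generating function has second derivative at most $b_\ell/4$.

(b) Multiplication by $q_\ell$ and convolution with log-concave laws both preserve $\preceq$.

(c) Use the same two facts, together with $p^-\preceq p$, and induct on $\ell$. ∎

**Lemma 2.** *If $a_\ell(0)>0$, then*
$$\left|\sqrt{\log\{1/a_\ell(u)\}}-\sqrt{\log\{1/a_\ell(0)\}}\right|\le|u|\sqrt{b_\ell/8}.$$
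*If $a_\ell(0)\le t<1$, then $a_\ell(u)\le t\exp\{|u|\sqrt{b_\ell\log(1/t)/2}\}$.*

*Proof.* The derivative of $\log a_\ell(u)$ is $E_u(X-E_uX\mid X+U>c_\ell)$, where $E_u$ refers to $\nu_\ell^u$. By Jensen's inequality and Lemma 1(a),
$$v\,(\log a_\ell)'(u)\le v^2b_\ell/8+\log\{1/a_\ell(u)\}\quad\text{for all real }v.$$
Optimizing in $v$ gives $|(\log a_\ell)'|\le\{b_\ell\log(1/a_\ell)/2\}^{1/2}$, and integration gives the first claim. The second follows from $(y-x)_+^2\ge y^2-2xy$ for $x,y\ge0$. If $a_\ell(0)=0$, then $a_\ell\equiv0$. ∎

The next lemma handles the dependence created by the cutoffs. Let $\mathcal S$ be a family of sets of leaves, chosen without using the labels. We consider two kinds of count $W$:

1. the number of leaves in rejected nodes that belong to $\mathcal S$;
2. the number of leaves in nodes $S\in\mathcal S$ on one fixed layer with $X_S<x$, where $x$ is a given function of $(r_1,\dots,r_L)$.

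In the first case, let $\bar W=\sum|S|\,a(S)$, summed over all nodes in $\mathcal S$ that the run forms. In the second case, let $\bar W=\sum|S|\,p_S(X<x)$, summed over those on the fixed layer.

**Lemma 3.** *For $0<\omega\le1$ and $u>0$,*
$$|W-\bar W|\le\omega\bar W+w\{u+2L\log(R+2)\}/\omega ,$$
*except with probability $2e^{-u}$ in the independent model, or $2(N+1)e^{-u}$ in the two-sample model. Consequently, under A1, w.h.p.*
$$|W-\bar W|=o(\bar W+R+s).\tag{A.1}$$
*If $s\ge w\log^3N$, the term $R$ can be omitted from (A.1).*

*Proof.* The vector $\mathbf r=(r_1,\dots,r_L)$ determines every $m_\ell$, $G_\ell$ and $c_\ell$ recursively. For each possible value of $\mathbf r$, consider the *frozen* procedure that uses the corresponding deterministic cutoffs on the same data. TEAM coincides with it on the event that TEAM produces $\mathbf r$.

Work first in the independent model. In a frozen procedure, given the decisions below layer $\ell$, the counts on layer $\ell$ are independent with laws $p_S$. This follows by induction, since each decision conditions only its own node and the pairing is a function of the decisions.

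For a Bernoulli$(p)$ variable $\xi$ and $y\in[0,1]$, we have $Ee^{\pm\omega y\xi}\le\exp\{py(\pm\omega+\omega^2)\}$. Apply this layer by layer with $y=w_\ell/w$. For the frozen procedure we obtain
$$E\exp[\{\pm\omega(W-\bar W)-\omega^2\bar W\}/w]\le1 .$$
Hence $|W-\bar W|\le\omega\bar W+wz/\omega$, except with probability $2e^{-z}$. Take $z=u+2\sum_\ell\log(r_\ell+2)$ and sum over $\mathbf r$. Since $\sum_{r\ge0}(r+2)^{-2}<1$ and $r_\ell\le R$, the first claim follows.

For the two-sample model, draw $N$ independent pairs $(Z,Y)$ with $Z\sim\mathrm{Bernoulli}(\theta_0)$ and $Y\mid Z\sim f_Z$. Given the pooled sample, the labels follow the independent model, so the bound holds in this experiment. Conditioning it on $\sum Z_i=N_1$ gives the two-sample model. That event has probability at least $1/(N+1)$, because $N_1$ is a mode of $\mathrm{Bin}(N,\theta_0)$.

For (A.1), let $u\to\infty$ with $u=o(s/w)$, taking $u=3\log N$ in the two-sample model. With $v=(R+s)/w$, we have $\log(R+2)\le L+\log v$. By A1, $u+2L(L+\log v)=o(v)$ uniformly over $v\ge s/w$. Now let $\omega\to0$ slowly. For the last claim, take $u=3\log N$ and note that $u+2L\log(R+2)=O(\log^2N)$. ∎

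Let $W_0$ count the leaves in rejected nodes that consist of null leaves only. Let $W_1$ count the leaves in rejected nodes that lie in $\mathcal N$ and contain no high leaf. Lemma 1 gives
$$\bar W_0\le\sum_\ell w_\ell m_\ell t_\ell\le\alpha(R+2w).\tag{A.2}$$

**Lemma 4.** *Let $K$ be the number of edges and $K'$ the number of rough edges. In every run,*
$$V\le W_0+5wK,\qquad V\le W_0+56W_1+5wK',\qquad R\le W_0+5(|\mathcal N|+w).$$
*If no leaf is high, then $R\le W_0+57W_1$.*

*Proof.* The *span* of a node is the smallest interval of leaves containing it. Spans on one layer are disjoint. Every leaf in the span of a node either belongs to it or was rejected earlier.

For any interval of leaves, at most two spans per layer meet it without lying inside it. Over all layers, these *crossing* nodes hold at most $2\sum_\ell w_\ell<4w$ leaves.

Cut the leaves into consecutive *tiles* of $w$ leaves, the last possibly shorter. The rejected nodes whose spans meet a given tile then hold at most $5w$ leaves. At most $|\mathcal N|/w+1$ tiles contain an alternative leaf, which proves the third inequality.

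Call a node *mixed* if it contains leaves of both kinds. Its span contains an edge, which proves the first inequality.

For the second, the tiles containing a rough edge account for at most $5wK'$ leaves. Let $T$ be any other tile containing an edge, and let $T^+$ be $T$ together with up to five tiles on each side. Then $T^+\subseteq\mathcal N$, and $T^+$ has no high leaf. So every rejected node inside $T^+$ is counted by $W_1$.

Suppose the span of some rejected node meets $T$ and leaves $T^+$. It then covers $5w$ leaves of $T^+$, all of them rejected. Fewer than $4w$ of these belong to nodes crossing $T^+$, so at least $w$ leaves of $T^+$ are counted by $W_1$. Each leaf lies in at most 11 sets $T^+$, so at most $11W_1/w$ tiles are of this type.

The rejected mixed nodes therefore hold at most $5wK'+55W_1+W_1$ leaves, which proves the second inequality. If no leaf is high, then $K'=0$, and the rejected nodes with only alternative leaves hold at most $W_1$ further leaves. ∎

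**Lemma 5.** *Under A1 and A2, w.h.p.*
$$W_0\le\alpha R+o(R+s),\qquad R=O(m\tau^\gamma),\qquad W_1=o(R+s),$$
*and for all $\ell\le L$ we have $m_\ell w_\ell\sim m$ and $t_\ell\le2w_\ell(r_\ell\vee1)/m$.*

*Proof.* The first bound follows from (A.1) and (A.2). With Lemma 4 and $\alpha<1$, it gives $R=O(|\mathcal N|+s)=O(m\tau^\gamma)$. Fewer than $w$ leaves are dropped before layer $L$, so $m_\ell w_\ell\ge m-R-w\sim m$. This gives the bound on $t_\ell$.

Put $\tau_\ell=\tau w_\ell/w$. With $j=L-\ell$ and $\Lambda\ge1$,
$$b_\ell\log(1/\tau_\ell)=b2^{-j}(\Lambda+j\log2)\le b\Lambda.\tag{A.3}$$
By Lemmas 1 and 2, a node on layer $\ell$ with no high leaf has
$$a(S)\le a_\ell\big(\gamma\sqrt{\Lambda/b}\big)\le(t_\ell\vee\tau_\ell)\,\tau^{-\gamma/\sqrt2}.$$
Therefore
$$\bar W_1\le|\mathcal N|\,\tau^{-\gamma/\sqrt2}\sum_\ell(t_\ell+\tau_\ell)=O\big\{\tau^{\gamma(1-1/\sqrt2)}(R+s)\big\}.$$
Now apply (A.1). ∎

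**Lemma 6.** *Use the original calibration. Suppose that $\rho\to0$, $L=o\{\log(1/\rho)\}$, $\log(1/\rho)=o(n)$, and $t_\ell\le\rho$ for all $\ell$. Then $a_\ell(0)\sim t_\ell$, uniformly over the layers with $t_\ell\ge\rho^{1+o(1)}$.*

*Proof.* Put $z=\{2\log(1/\rho)\}^{1/2}$. Standardize counts and cutoffs on layer $\ell$ by $c\mapsto(c-b_\ell\theta_0)/(\sigma\sqrt{b_\ell})$. Since $z\to\infty$ and $z=o(\sqrt n)$, the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $B_\ell(c)=\rho^{x^2+o(1)}$ when $c$ has standardized value $xz$ with $x\in[0.98,1.02]$.

We show by induction that every standardized cutoff is at least $0.99z$. Suppose this holds below layer $\ell$. Arrange $b_\ell$ independent Bernoulli$(\theta_0)$ labels in a full binary tree with $w_\ell$ leaves. Then $\nu_\ell$ is the law of their total, given that no proper descendant of the root reaches its cutoff.

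Let $\xi$ and $\xi'$ be the standardized counts of the root and of a proper descendant. Their sum has variance at most $2+\sqrt2$ and consists of independent terms of size $O(n^{-1/2})$. Bernstein's inequality gives
$$P(\xi\ge0.98z,\ \xi'\ge0.99z)\le P(\xi+\xi'\ge1.97z)\le\rho^{1.13}.$$
There are fewer than $2w=\rho^{-o(1)}$ descendants, while $B_\ell(c)\ge\rho^{1.05}$ on the range above. With Lemma 1(c), it follows that on this range
$$\nu_\ell[c,\infty)\sim G_\ell(c)\sim B_\ell(c).$$
At the last integer with $x<0.99$, these tails exceed $\rho\ge t_\ell$. This completes the induction.

If $t_\ell\ge\rho^{1+o(1)}$, the standardized cutoff is also at most $1.02z$. Since $c_\ell/b_\ell\to\theta_0$, the ratios of consecutive binomial probabilities near $c_\ell$ tend to one, so $B_\ell(c_\ell)\sim B_\ell(c_\ell-1)$. Thus
$$t_\ell\ge a_\ell(0)\sim B_\ell(c_\ell-1)\ge G_\ell(c_\ell-1)>t_\ell.\qquad∎$$

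**Lemma 7.** *Fix $\pi,\kappa\in(0,1]$. There is an integer $k$, depending only on $\pi$, $\kappa$ and the lower bound on $\sigma$, with the following property. Use the exact calibration with $L=\ell+k$. Assume A1, A2, $s\ge w\log^3N$ and $\log L=o(\Lambda)$. Let $0<d\le1$ satisfy*
$$\kappa\Lambda\le d^2b_\ell\le\gamma^2\Lambda .$$
*Call a node on layer $\ell$ charged if all its cells have $\lambda_i\ge0$ and at least $\pi b_\ell$ of them have $\lambda_i\ge d$. Let $\mathcal J$ be a union of $J$ intervals of leaves, chosen without using the labels. Let $Q$ count the leaves in uncharged nodes on layer $\ell$ that lie in $\mathcal J$. Then w.h.p. the number of unrejected leaves of $\mathcal J$ is at most*
$$(2J+1)w+2^kQ+o(|\mathcal J|+s).$$

*Proof.* a) We first show that the earlier truncations preserve the signal. By Lemma 5, $t_j\le\tau^{\gamma/2}$ for all $j$. Lemma 2 then gives $a_j(d)\le\tau^{\gamma/8}$ for $j\le\ell$. We claim that every charged $S$ satisfies
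$$E_{p_S}X\ge\mu_\ell+\pi\sigma^2db_\ell/3.\tag{A.4}$$
By Lemma 1(b), we may assume that all $\lambda_i\in\{0,d\}$ on $S$.

Let $S'$ be a descendant of $S$ on layer $j<\ell$. Since $\nu_j\preceq p_{S'}\preceq\nu_j^d$, the function $g=\log(p_{S'}/\nu_j)$ has increments in $[0,d]$. For $u\in[0,1]$, let $p_u\propto\nu_je^{ug}$. This law is $\mathrm{ULC}(b_j)$, being a normalized geometric mean of two such laws. Also $p_u\preceq\nu_j^d$, so its rejection probability is at most $\tau^{\gamma/8}$. The differences of means before and after truncation are
$$E_{p_{S'}}X-E_{\nu_j}X=\int_0^1\operatorname{Cov}_{p_u}(X,g)\,du,\qquad E_{p_{S'}^-}X-E_{\nu_j^-}X=\int_0^1\operatorname{Cov}_{p_u^-}(X,g)\,du .$$

Take independent $X,X'\sim p_u$, and put $D=(X-X')\{g(X)-g(X')\}/2$. Then $0\le D\le d(X-X')^2/2$, so $ED^2=O(d^2b_j^2)$ by Lemma 1(a). Let $\mathcal E$ be the event that neither copy is rejected. By the Cauchy–Schwarz inequality,
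$$\operatorname{Cov}_{p_u^-}(X,g)=E(D\mid\mathcal E)\ge ED-E(D1_{\mathcal E^c})\ge\operatorname{Cov}_{p_u}(X,g)-O(db_j\tau^{\gamma/16}).$$

Differences of means add under convolution. The total loss over all descendants is thus $O(Ldb_\ell\tau^{\gamma/16})=o(db_\ell)$. Before any truncation, each cell with $\lambda_i=d\le1$ contributes at least $\sigma^2d/e$. This proves (A.4).

b) Call a node on layer $\ell$ *elevated* if $X_S\ge\mu_\ell+\pi\sigma^2db_\ell/6$. By (A.4) and Chebyshev's inequality, a charged node fails to be elevated with $p_S$-probability $O(1/\Lambda)$. By Lemma 3, the charged nodes in $\mathcal J$ that are not elevated hold $o(|\mathcal J|+s)$ leaves.

c) Choose $k$ with $2^{k/2}\kappa^{1/2}\pi\sigma^2\ge12$. Since $\mu_L\le2^k\mu_\ell$, a top node made of $2^k$ elevated nodes has
$$\tilde X_S>\mu_L+2\sqrt{b\Lambda}\ge c^*:=\mu_L+1+\sqrt{b\Lambda}.$$
Lemma 1(a) gives $G_L(c^*)\le\tau^2$. Let $r$ be the number of top nodes exceeding $c^*$. If $\alpha r/m_L\ge\tau^2$, then $c_L(r)\le c^*$, so $r_L\ge r$ and all of them are rejected. Otherwise they hold at most $m\tau^2/\alpha=o(s)$ leaves.

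Every other unrejected leaf of $\mathcal J$ is of one of three types. It was dropped before layer $L$, or it lies in one of at most $2J$ top nodes crossing an interval of $\mathcal J$, or it lies in a top node inside $\mathcal J$ with a part that is not elevated. These types account for at most $w$, $2Jw$ and $2^kQ+o(|\mathcal J|+s)$ leaves, respectively. ∎

**Proof of Proposition 1.** Under C1 and C2, $L$ is constant, the $\theta_j$ are bounded away from 0 and 1, $m_1=O(m^{r})$ for some $r<0.18$, and $N^{c}\le n=o(N^{1/2})$ for some $c>0$. Since $\Lambda\sim\log m$, we obtain A1, A2, $n/\Lambda\to\infty$ and $L/\Lambda\to0$.

Condition C4 says that adjacent $\theta_j$ differ by $o\{(\log m/n)^{1/2}\}$. Hence no edge is rough, and A3 holds.

The identity $\sum_j\theta_j=m\theta_0$ gives $\sum_j(\theta_0-\theta_j)_+\le m_1$. So the number of leaves counted in A4 is $O(m_1\sqrt{n\Lambda}/\zeta_N)$. As $n\le m$, this is $o(m)$ for $\zeta_N=1/\log m$.

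Finally, Bernstein's inequality gives $c_1\le c_1(0)\le n\theta_0+\{1+o(1)\}\sigma(2n\log m)^{1/2}$. Condition C3 with $\ell=1$ provides at least a constant multiple of $\log m$ leaves whose means exceed this bound by a constant multiple of $(n\log m)^{1/2}$. By the inequalities of Chebyshev and Markov, w.h.p. at least half of them are rejected. ∎

**Proof of Theorem 1.** Lemmas 4 and 5 and A3 give $V\le\alpha R+o(R+s)$ w.h.p., which proves (a). If no leaf is high, they give $R\le\alpha R+o(R+s)$. Then $R=o(s)$, which proves (c).

For (b), work on the event $R\ge s$ and the event of Lemma 5. Call layer $\ell$ *major* if $r_\ell\ge R/(w\Lambda)$. The other layers reject at most $2R/\Lambda=o(R)$ leaves in total. On a major layer,
$$t_\ell\ge\frac{\alpha Rw_\ell}{mw\Lambda}\ge\frac{\alpha\tau_\ell}{\Lambda}.\tag{A.5}$$
By (A.3), it follows that $b_\ell\log(1/t_\ell)=O(b\Lambda)$.

Under the exact calibration, $a_\ell(0)=t_\ell$. Under the original one, take $\rho=2R/m$. Lemma 5 gives $\log(1/\rho)\asymp\Lambda$ and $t_\ell\le\rho$ for all $\ell$. Since $L=o(\Lambda)$, (A.5) gives $t_\ell\ge\rho^{1+o(1)}$ on major layers. Lemma 6 then gives $a_\ell(0)\sim t_\ell$ on them.

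Put $u=\zeta_N(b\Lambda)^{-1/2}$. By A2 and A4, only $o(m/w)$ tiles contain a cell with $\lambda_i\notin[-u,0]$. On each layer, the nodes meeting a given tile hold at most $3w$ leaves. So all but $o(m_\ell)$ nodes on layer $\ell$ have every $\lambda_i\in[-u,0]$. On a major layer, Lemmas 1 and 2 show that these nodes satisfy
$$a(S)\ge a_\ell(-u)\ge a_\ell(0)\exp\Big[-u\sqrt{b_\ell\log\{1/a_\ell(0)\}/2}-u^2b_\ell/8\Big]=\{1-o(1)\}t_\ell .$$
Therefore $\bar W_0\ge\{1-o(1)\}\sum_{\text{major}}w_\ell m_\ell t_\ell\ge\{1-o(1)\}\alpha R$. By (A.1), $V\ge W_0\ge\{\alpha-o(1)\}R$. Together with (a), this proves (b). ∎

**Proof of Theorem 2.** Partition $\Omega$ into intervals of equal pooled mass of order $h/\log N$. The number of cells in an interval $I$ is a sum of independent indicators with mean $NF(I)$. Chernoff's bound and a union bound show that w.h.p., uniformly over all pairs of densities and all intervals $I$,
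$$\#\{i:y_i\in I\}=\{1+o(1)\}NF(I)+o(Nh).\tag{A.6}$$
We work on this event, here and in the next proof. Each leaf then extends over pooled mass $o(h)$, and $m_1\le\{1+o(1)\}\varepsilon m$.

Take $\gamma=1/2$. We have $\tau=\varepsilon/\log N$ and $Nh\delta^2=\log(1/\varepsilon)\le\Lambda\sim\log(1/\varepsilon)$. For any depth $L\le L^*+O(1)$, we have $w=O(mh)$, and so $|\mathcal N|=O(\varepsilon m)$. At every such depth, A1 and A2 hold, $s\ge w\log^3N$, and $\log L=o(\Lambda)$.

a) If $L\le L^*-C_1$, then $b\le2^{-C_1}Nh$. Let $C_1\ge3$. By (A.6), every cell in a leaf within distance $6w$ of an edge is within pooled mass $h$ of a cell with $\lambda\le0$. It therefore has $\lambda_i\le H\delta$. On the other hand, $\gamma(\Lambda/b)^{1/2}\ge2^{C_1/2}\delta/2$. For large $C_1$ no edge is rough, and Theorem 1 applies.

b) Let $\psi$ have period one. On $[0,1]$, let it be the symmetric tent of height one supported on $[0,\eta/2]$. Put $y_0=h\lfloor\varepsilon/h\rfloor$ and $\Omega=[0,1]$, and define
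$$\theta(y)=\theta_0+a\delta\,\psi(y/h)\{1_{[0,y_0]}(y)-1_{(y_0,2y_0]}(y)\},\qquad f_1=\frac{\theta}{\theta_0},\qquad f_0=\frac{1-\theta}{1-\theta_0}.$$
These are densities, and the pooled law is uniform. Since $|\theta(y)-\theta(y')|\le(4a/\eta)|y-y'|^\beta$, the pair lies in $\mathcal P$ when the constant $a$ is small.

Let $\mathcal J$ be the interval of leaves lying in $[0,y_0]$. By (A.6), $|\mathcal J|\sim\varepsilon m$ and $m_1\sim\eta\varepsilon m/2$.

Choose $\ell$ with $4Nh\le b_\ell<8Nh$, so that $\ell<L^*+4$. We have $\max\lambda\le2a\delta/\sigma^2$ and $(\Lambda/b_\ell)^{1/2}\ge\delta/\sqrt8$. For small $a$, no leaf is high at depth $\ell$. Theorem 1(c) then gives $R^{(1:\ell)}<s$ w.h.p.

Apply Lemma 7 with $d=a\delta$, $\kappa=a^2$ and $\pi=\eta/80$. The span of a node on layer $\ell$ in $\mathcal J$ covers a full period. By (A.6), it contains at least $\eta Nh/5\ge2\pi b_\ell$ cells with $\psi(y_i/h)\ge1/2$, and these have $\lambda_i\ge d$. So the span of an uncharged node contains more than $\pi w_\ell$ leaves rejected earlier. Spans are disjoint, so $Q\le s/\pi=o(\varepsilon m)$.

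Hence $R\ge\{1-o(1)\}\varepsilon m$ at depth $\ell+k$, and therefore at every larger depth. At all these depths, $\mathrm{FDP}\ge1-m_1/R\ge1-\eta$. Take $C_2=k+4$. ∎

**Proof of Theorem 3.** a) Let $A\ge2H$ and $d=A\delta/2$. Choose $\ell$ with $\Lambda/8<d^2b_\ell\le\Lambda/4$, which is possible because $n=o(Nh)$. Let $k$ be given by Lemma 7 with $\pi=1$ and $\kappa=1/8$; it does not depend on $A$. Then $w_{\ell+k}\le2^{k+1}mh/A^2$, so $\ell+k\le L$ for large $A$. Rejections accumulate, so it suffices to consider depth $\ell+k$.

Consider the maximal intervals of leaves whose cells all have $\lambda_i\ge d$. Let $\mathcal J$ be the union of those that contain a cell with $\lambda_i\ge A\delta$. By the Hölder condition, $\lambda\ge d$ within pooled mass $h$ of any cell with $\lambda_i\ge A\delta$. So $\mathcal J$ contains every leaf with such a cell, and each of its intervals has at least $\{1-o(1)\}mh$ leaves. As $|\mathcal J|\le m_1$, we get $J\le2\varepsilon/h$. Here $Q=0$, and Lemma 7 gives
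$$M(A\delta)\le\{5\cdot2^{k+1}/A^2+o(1)\}\,\varepsilon m .$$
Now take $A$ large.

b) Cut $[0,1]$ into windows of length $h'=1/\lceil1/h\rceil$. Make each window *active* independently with probability $\varepsilon/2$. Put $\theta(y)=\theta_0+a\delta\sin(2\pi y/h')$ on active windows and $\theta(y)=\theta_0$ elsewhere. Let $f_1=\theta/\theta_0$ and $f_0=(1-\theta)/(1-\theta_0)$.

W.h.p. there are $\{1+o(1)\}\varepsilon/(2h)$ active windows, so the pair lies in $\mathcal P$ for small $a$. On one third of each active window the sine is at least $1/2$, and there $\lambda\ge a\delta$. Thus at least $\{1-o(1)\}\varepsilon m/6$ leaves contain a cell with $\lambda_i\ge a\delta$.

Let $\Gamma_v$ be the product of $f_{Z_i}(y_i)$ over the cells in window $v$, computed as if $v$ were active. The likelihood is proportional to the product of the $\Gamma_v$ over the active windows. Hence the posterior probability that $v$ is active is at most $\varepsilon\Gamma_v$.

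Both densities give every window mass $h'$. Therefore, for small $a$,
$$E(\Gamma_v\mid v\text{ active})=\prod_{z=0}^1\Big\{1+\int_v(f_z-1)^2\Big\}^{N_z}\le\exp(a^2Nh\delta^2/\sigma^4)\le\varepsilon^{-1/4}.$$
By Markov's inequality, w.h.p. the active windows with $\Gamma_v>\varepsilon^{-1/2}$ meet only $o(\varepsilon m)$ leaves.

Each leaf meets at most two windows. Given the data and the selected set, the expected number of selected leaves that meet an active window with $\Gamma_v\le\varepsilon^{-1/2}$ is therefore at most $2\varepsilon^{1/2}R$. Thus w.h.p.
$$R-V\le o(\varepsilon m)+\varepsilon^{1/4}R .$$
If $\mathrm{FDP}<1-\eta$, then $R-V\ge\eta R$. This forces $R=o(\varepsilon m)$, and so $M(a\delta)\ge\varepsilon m/7$. The event in the theorem thus has probability tending to one under a prior that concentrates on $\mathcal P$, which proves the claim. ∎

**Proof of Corollary 1.** a) Apply Lemma 3 to $W_0$ with $u=3\log N$ and $\omega=(\log N)^{-1/2}$, and take a union bound over $L\le1+\log_2N$. There are $O(\log^2N)$ edges. By (A.2) and the first inequality of Lemma 4, w.h.p.
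$$V\le(1+\omega)\alpha R+O(w\log^{5/2}N)\quad\text{for all }L\text{ simultaneously}.$$
At $L=\hat L$, the last term is $o(R)$.

b) Put $\gamma=c/2$, and let $\mathcal J$ be the set of cells in $I$. W.h.p. $|\mathcal J|\sim NF(I)$ and $m_1\le2N^{1-c}$. Choose $\ell$ with $\gamma^3\log N<d^2b_\ell\le2\gamma^3\log N$. Let $k$ be given by Lemma 7 with $\pi=1$ and $\kappa=\gamma^3$, and set $L=\ell+k$ and $s=w\log^3N$.

Then $s=O(d^{-2}\log^4N)=o(|\mathcal J|)$, so $2\gamma\log N\le\Lambda\le\log N$. Also $|\mathcal N|\le m_1+O(w\log^2N)=O(N\tau^\gamma)$. Lemma 7 applies with $J=1$ and $Q=0$, so all but $o(|\mathcal J|)$ cells of $I$ are rejected by layer $L$. In particular $R^{(1:L)}\ge s$, and hence $\hat L\ge L$. ∎
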